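# The exact relaxation range for compositions of four or more proximal mappings, with applications to split equilibrium and fixed point problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how far a composition $U$ of $n\ge4$ proximal mappings in a real Hilbert space can be over-relaxed. For constant $\lambda>0$, the iteration $x^{k+1}=x^k+\lambda(Ux^k-x^k)$ converges weakly for every such $U$ having a fixed point if and only if $\lambda<2/(1+\cos^n(\pi/n))$. The theory of averaged operators gives only $\lambda<1+1/n$. For $n=2$ the formula would give $\lambda<2$, but we construct two intersecting simplices on which relaxed alternating projections cycle at $\lambda=1.95$. We prove convergence for $\lambda<20/11$ if $n=2$ and for $\lambda<12/7$ if $n=3$; the exact ranges in these two cases remain open. We apply the results to two algorithms of Gebrie and Wangkeeree, assuming that the parameters are constant, the problem in the domain space is trivial, and the mapping applied in the range space is a composition of $m$ proximal mappings. We obtain the optimal step-size bound for the first algorithm when $m\ge3$ and for the second when $m\ge2$. The latter bound is smaller than the published one.

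**Keywords:** proximal mapping; over-relaxation; cyclic projections; split equilibrium problem; split common fixed point problem; self-adaptive step-size

## 1 Introduction

The split feasibility problem of Censor and Elfving [1] and its fixed point version [2] couple two spaces through a nonzero bounded linear operator $A:H_1\to H_2$. The standard methods need a step-size bounded in terms of $\|A\|$. López et al. [3] removed this need, for projections, by a self-adaptive rule with a parameter in $(0,4)$.

Gebrie and Wangkeeree [4] studied both kinds of step-size for the following problem. Let $C\subset H_1$ and $D\subset H_2$ be closed convex sets, with bifunctions $f,g$ and nonexpansive self-mappings $T,V$ on them. One seeks a fixed point $x^*$ of $T$ which solves the equilibrium problem for $f$, such that $Ax^*$ is a fixed point of $V$ which solves the equilibrium problem for $g$. Denote the solution set by $S$. Both algorithms of [4] move along the residual of the composition $U=VT_r^g$, where $T^g_r$ is the resolvent of $g$.

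To isolate this step, take $C=H_1$, $f=0$, $T=\mathrm{Id}$ and constant parameters. With $d^k=UAx^k-Ax^k$, Algorithms 3.1 and 3.2 of [4] become

$$x^{k+1}=x^k+\mu A^*d^k \tag{1}$$

and

$$x^{k+1}=x^k+\frac{\eta\|d^k\|^2}{2\|A^*d^k\|^2}A^*d^k, \tag{2}$$

with $x^{k+1}=x^k$ if $A^*d^k=0$. In [4] convergence is asserted for $\mu\|A\|^2<1$ and for $\eta<4$.

For an arbitrary nonexpansive $V$, the example $U=-\mathrm{Id}$, $A=\mathrm{Id}$ shows that the first bound cannot be raised and that the second must be lowered to $2$. The question becomes substantial when $U$ is built from projections or proximal mappings, as in multiple-sets split feasibility and split minimization. It leads to the iteration

$$x^{k+1}=x^k+\lambda(P_n\cdots P_1x^k-x^k), \tag{3}$$

where $P_1,\dots,P_n$ are proximal mappings.

To our knowledge, the best general range for (3) has been $0<\lambda<1+1/n$. It follows from the averagedness of compositions, due to Ogura and Yamada [5] and Combettes and Yamada [6]. Huang, Ryu and Yin [7] showed that the underlying composition rule is tight. Larger parameters are known under linearity assumptions: see Fält and Giselsson [8] for two subspaces, and Condat et al. [9] for forward-backward splitting with a quadratic smooth term.

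In this paper we show that for $n\ge4$ the exact range for (3) is

$$0<\lambda<\lambda_n:=\frac{2}{1+\cos^n(\pi/n)}.$$

Since $\lambda_n-1\sim\pi^2/(4n)$, the permitted over-relaxation grows by a factor tending to $\pi^2/4$. The obstruction is the classical configuration of $n$ equally spaced lines in the plane. The content of the theorem is that no convex functions, in any dimension, behave worse than these lines. The analogous statement for $n=2$ is false.

When $U$ is a composition of $m$ proximal mappings, we deduce the optimal bound $\mu\|A\|^2<\lambda_{m+1}$ for (1), provided $m\ge3$. For (2) the threshold is $\eta=2+2/m$.

The proof uses the multipliers of Zames and Falb [10] and a continuation argument in the manner of Megretski and Rantzer [11]. These tools were brought into optimization by Lessard, Recht and Packard [12]. The new ingredient is a choice of multipliers which remains valid up to $\lambda_n$. Symmetric cycles like our example for $n=2$ were used for the heavy-ball method by Goujaud, Taylor and Dieuleveut [13]. Our convergence results concern weak convergence, which cannot in general be replaced by strong convergence in (3), by Hundal's example [14].

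Section 2 collects the tools. Section 3 treats (3), and then (1) and (2). Section 4 contains an application to the proximal gradient method and the example with two simplices.

## 2 Preliminary

Let $H$ be a real Hilbert space. A *proximal mapping* is a mapping

$$\operatorname{prox}_\phi(x)=\arg\min_y\{\phi(y)+\tfrac12\|y-x\|^2\}$$

with $\phi$ proper, convex and lower semicontinuous. Metric projections $P_K$ and the identity are examples.

**Lemma 2.1** (Moreau [15]) *A mapping $H\to H$ is proximal if and only if it is nonexpansive and is the gradient of a convex function.*

Hence, if $P$ is proximal, so are $x\mapsto P(x+a)-b$ for $a,b\in H$, and $\tau P$ for $0\le\tau\le1$.

**Lemma 2.2** ([6, 16]) *Let $U$ be a composition of $n$ proximal mappings and let $y^*\in\operatorname{Fix}U$. Then*

$$\langle y-Uy,\,y-y^*\rangle\ge\frac{n+1}{2n}\|y-Uy\|^2,\quad\forall y\in H.$$

*For $0<\lambda<1+1/n$, the sequence (3) converges weakly to a point of $\operatorname{Fix}U$.*

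**Lemma 2.3** ([16])

(i) *If $U$ is nonexpansive, $y^k\rightharpoonup y$ and $y^k-Uy^k\to0$, then $Uy=y$.*

(ii) *Let $F\subset H$ be nonempty. If $\{\|x^k-y\|\}$ converges for each $y\in F$ and all weak cluster points of $\{x^k\}$ lie in $F$, then $\{x^k\}$ converges weakly to a point of $F$.*

**Definition 2.1** A number $\lambda>0$ is *$n$-safe* if the following holds in every real Hilbert space: whenever a composition of $n$ proximal mappings has a fixed point, every sequence (3) converges weakly to a fixed point.

An $(n+1)$-safe number is $n$-safe, because one of the mappings may be the identity.

**Definition 2.2** A *multiplier* is a function $M(z)=\sum_{l\in\mathbb Z}c_lz^l$ on the unit circle, with real coefficients, such that

$$c_l\le0\ \ (l\ne0),\qquad M(1)\ge0,\qquad\sum_l|l|\,|c_l|<\infty.$$

The following lemma is the Zames–Falb inequality.

**Lemma 2.4** *Let $P$ be proximal with $P0=0$, let $\{y^k\}\in\ell^2(\mathbb Z;H)$, and put $p^k=Py^k$. For every multiplier,*

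$$\sum_{k,l}c_l\langle y^k-p^k,\,p^{k+l}\rangle\ge0.$$

*Proof* Write $P=\operatorname{prox}_\phi$ with $\phi(0)=0=\min\phi$. Since $u^k=y^k-p^k\in\partial\phi(p^k)$, we have $0\le\phi(p^k)\le\langle u^k,p^k\rangle$. Thus $\{\phi(p^k)\}$ is summable. Summing

$$\langle u^k,p^k-p^{k+l}\rangle\ge\phi(p^k)-\phi(p^{k+l})$$

over $k$ gives a nonnegative number. The sum in the lemma equals

$$M(1)\sum_k\langle u^k,p^k\rangle+\sum_{l\ne0}|c_l|\sum_k\langle u^k,p^k-p^{k+l}\rangle\ge0.\qquad\square$$

## 3 Main result

### 3.1 Relaxed compositions of proximal mappings

Fix $n\ge2$ and $1<\lambda<2$. For $z=e^{i\omega}$ let

$$\Pi_z=\{p=(p_0,\dots,p_n)\in\mathbb C^{n+1}:\ \lambda p_n=(z-1+\lambda)p_0\}.$$

A vector in $\Pi_z$ is determined by $p_1,\dots,p_n$. Given multipliers $M_1,\dots,M_n$, define

$$E_z(p)=\operatorname{Re}\sum_{j=1}^nM_j(z)\,\overline{(p_j-p_{j-1})}\,p_j.$$

**Lemma 3.1** *Suppose that multipliers can be chosen so that*

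(a) *$E_z\ge0$ on $\Pi_z$ for all $z$, and $E_z$ is positive definite on $\Pi_z$ for $z\ne\pm1$;*

(b) *$E_{-1}(p)>0$ whenever $p\in\Pi_{-1}$ and $p_1\ne0$.*

*Then $\lambda$ is $n$-safe.*

*Proof* *Step 1: a coercive estimate.* Let $E'_z$ be the form obtained when all $n$ multipliers equal $2-\bar z$. For $p\in\Pi_z$ put

$$\Sigma=\sum_j\overline{(p_j-p_{j-1})}\,p_j,\qquad\sigma=\sum_j|p_j-p_{j-1}|^2.$$

Then

$$2\operatorname{Re}\Sigma=\sigma+|p_n|^2-|p_0|^2,\qquad\big|\Sigma-\overline{(p_n-p_0)}\,p_0\big|\le n\sigma.$$

Using $p_n-p_0=(z-1)p_0/\lambda$, we get

$$E'_z(p)\ge\Big(\frac12-n|\sin\omega|\Big)\sigma+\Big[\frac{\sin^2\omega}{\lambda}-\frac{(\lambda-1)(2-\cos\omega)(1-\cos\omega)}{\lambda^2}\Big]|p_0|^2.$$

The bracket is asymptotic to $(\lambda+1)\omega^2/(2\lambda^2)$ as $\omega\to0$. So $E'_z(p)$ dominates a positive multiple of $|z-1|^2|p_0|^2$ on an open arc around $1$.

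Consider the compact set of pairs $(z,p)$ with $z$ outside this arc and $p$ a unit vector of $\Pi_z$. On this set $E\ge0$, and $E$ can vanish only when $z=-1$ and $p_1=0$. At such points

$$E'_{-1}(p)=\tfrac32\Big(|p_n|^2+\sum_{j\ge2}|p_j-p_{j-1}|^2\Big)>0.$$

Hence $E+\varepsilon E'$ is positive on this set for small $\varepsilon>0$. Replacing $M_j$ by $M_j+\varepsilon(2-\bar z)$, we may assume that, for some $c>0$,

$$E_z(p)\ge c|z-1|^2|p_0|^2\quad\text{for all }z\text{ and all }p\in\Pi_z. \tag{4}$$

Write $M_j=\sum_lc_{j,l}z^l$.

*Step 2: square summable orbits.* Let $\bar x$ be a fixed point of $U=P_n\cdots P_1$. Put $q_0=\bar x$ and $q_j=P_jq_{j-1}$. Replacing $P_j$ by $x\mapsto P_j(x+q_{j-1})-q_j$ translates (3) by $\bar x$. We may therefore assume that $P_j0=0$ for all $j$.

For $0\le\tau\le1$ let $R_\tau=(1-\lambda)\mathrm{Id}+\lambda\tau U$. This is the iteration (3) with $P_n$ replaced by the proximal mapping $\tau P_n$. We claim that every square summable orbit $x^k=R_\tau^kx^0$ satisfies

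$$B^2:=\sum_{k\ge0}\|x^{k+1}-x^k\|^2\le K\|x^0\|^2, \tag{5}$$

with $K$ independent of $\tau$ and $x^0$.

For $k\ge0$ let $p_0^k=x^k$, and let $p_1^k,\dots,p_n^k$ be its successive images under $P_1,\dots,P_{n-1},\tau P_n$. Put $p_j^k=0$ for $k<0$. By Lemma 2.4,

$$\mathcal E(p):=\sum_{j,k,l}c_{j,l}\langle p_j^k-p_{j-1}^k,\,p_j^{k+l}\rangle\le0.$$

Let $\tilde p$ agree with $p$, except that its entry with $j=n$, $k=-1$ is $x^0/\lambda$. Then

$$\tilde p_0^{k+1}=(1-\lambda)\tilde p_0^k+\lambda\tilde p_n^k,\quad\forall k\in\mathbb Z.$$

In each coordinate of an orthonormal basis, the transforms $\sum_k\tilde p_j^kz^{-k}$ thus form a vector of $\Pi_z$ for almost every $z$. Parseval's identity and (4) give $\mathcal E(\tilde p)\ge cB^2$.

Only one entry was changed, and $\|p_j^k\|\le\|x^k\|\le\|x^0\|+kB$ for $k\ge0$. Since $\sum_l(1+|l|)|c_{n,l}|<\infty$, there is a constant $K'$, depending only on $M_n$, with

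$$cB^2\le\mathcal E(\tilde p)-\mathcal E(p)\le K'\|x^0\|(\|x^0\|+B).$$

This proves (5).

*Step 3: continuation in $\tau$.* Let $I$ be the set of $\tau\in[0,1)$ for which all orbits of $R_\tau$ are square summable. Since $|1-\lambda|<1$, we have $0\in I$. The identity

$$\|x^{k+1}\|^2=(1-\lambda)\|x^k\|^2+\lambda\|\tau Ux^k\|^2+\frac{\lambda-1}{\lambda}\|x^{k+1}-x^k\|^2 \tag{6}$$

and (5) show that, for $\tau\in I$,

$$\sum_{k\ge0}\|x^k\|^2\le K_\tau\|x^0\|^2,\qquad K_\tau=\frac{1+K}{\lambda(1-\tau^2)}. \tag{7}$$

Each $x^k$ depends continuously on $\tau$, so (7) shows that $I$ is closed in $[0,1)$.

Let $\tau\in I$. Applying (7) with the starting points $x^0,\dots,x^N$ gives $(N+1)\|x^N\|^2\le K_\tau^2\|x^0\|^2$. So there is $N$ with $\|R_\tau^Nx\|\le\|x\|/4$ for all $x$. The mappings $R_\tau$ are $3$-Lipschitz and fix $0$, and hence

$$\|R_{\tau'}^Nx-R_\tau^Nx\|\le2N3^{N-1}|\tau'-\tau|\,\|x\|.$$

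For $\tau'$ near $\tau$ we obtain $\|R_{\tau'}^Nx\|\le\|x\|/2$, so $\tau'\in I$. Thus $I$ is also open, and $I=[0,1)$.

*Step 4: convergence.* Letting $\tau\to1$ in the partial sums of (5) proves (5) for the sequence (3). In particular $x^k-Ux^k\to0$. For $y\in\operatorname{Fix}U$, the identity (6), centered at $y$ and with $\tau=1$, gives

$$\|x^{k+1}-y\|^2\le\|x^k-y\|^2+\|x^{k+1}-x^k\|^2.$$

The last terms are summable, so $\{\|x^k-y\|\}$ converges. Lemma 2.3 completes the proof. □

To construct multipliers we use the variables

$$\gamma=\frac2\lambda-1\in(0,1),\qquad\zeta=\frac{1+z}{1-z}=i\cot\frac\omega2\quad(z\ne1).$$

Then $\bar\zeta=-\zeta$, and the equation defining $\Pi_z$ becomes

$$(1+\zeta)p_n=(\zeta-\gamma)p_0. \tag{8}$$

The condition $\lambda<\lambda_n$ means $\gamma>\cos^n(\pi/n)$. The numbers $\lambda_n$ decrease with $n$, by concavity of $\log\cos$.

**Lemma 3.2** *If $n\ge6$ and $1<\lambda<\lambda_n$, then $\lambda$ is $n$-safe.*

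*Proof* Put $\varrho=\gamma^{1/n}\in(\cos(\pi/n),1)$, $b_j=\varrho^{n-j}$ and $t=1/(n-1)$. Define

$$M_j(z)=\frac{|1-z|^4\,(b_{j-1}+\zeta)(b_j-\zeta)}{1-tz}.$$

*Step 1: $M_j$ is a multiplier.* Let

$$s=\frac{1-b_{j-1}}{1+b_{j-1}},\qquad s'=\frac{1-b_j}{1+b_j}.$$

Then $0\le s'\le s\le\lambda-1<\lambda_6-1=37/91<0.41$. The function $M_j$ is a positive constant times

$$\frac{(1-z)(1+sz)}{1-tz}\,(1-\bar z)(1+s'\bar z)=\Big(1-\sum_{l\ge1}\alpha_lz^l\Big)\big(1-(1-s')\bar z-s'\bar z^2\big),$$

where $\alpha_1=1-s-t$ and $\alpha_l=(s+t)(1-t)t^{l-2}$ for $l\ge2$.

This product vanishes at $z=1$, and its coefficients decay geometrically. The coefficients of $z^{-2}$ and $z^{-1}$ are $-s'$ and $-(1-s')+s'\alpha_1$, which are nonpositive. For $l\ge1$ the coefficient of $z^l$ is $-\alpha_l+(1-s')\alpha_{l+1}+s'\alpha_{l+2}$. It is nonpositive for $l\ge2$, and for $l=1$ it equals

$$(s+t)\big[2-t-s'(1-t)^2\big]-1. \tag{9}$$

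If $s\le0.35$, then $t\le1/5$ shows that (9) is at most $0.55\cdot1.8-1<0$.

If $s>0.35$, then $n=6$, since $\lambda_7=1.3496\ldots$. The formula $(1-b)/(1+b)=\tanh(-\frac12\log b)$ gives

$$s-s'\le-\tfrac12\log\varrho<\tfrac14\log\tfrac43<0.08.$$

Thus $s'>0.27$, and (9) is at most $0.61(1.8-0.27\cdot0.64)-1<0$.

*Step 2: positivity.* We have $E_1=0$. By conjugation, it suffices to show that $E_z$ is positive definite on $\Pi_z$ for $0<\omega\le\pi$.

Put $y_j=(b_j-\zeta)p_j$. Since $b_0=\gamma$, $b_n=1$ and $z=(\zeta-1)/(\zeta+1)$, relation (8) says that $y_n=zy_0$. Let $w=n-1-\bar z$, which is a positive multiple of $1/(1-tz)$. Up to a positive factor, $E_z(p)$ equals

$$\sum_{j=1}^n\operatorname{Re}\Big[w\Big(1-(1-\varrho)\frac{b_j}{b_j+\zeta}\Big)\Big]|y_j|^2-\operatorname{Re}\Big[w\sum_{j=1}^n\bar y_{j-1}y_j\Big]. \tag{10}$$

Write $\delta=\pi-\omega$, so that $w=n-1+e^{i\delta}$, and let $\theta=\arg w$. Then

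$$\frac{d\theta}{d\delta}=\frac{1+(n-1)\cos\delta}{1+(n-1)^2+2(n-1)\cos\delta}\le\frac1n,$$

and so $0\le\theta\le\delta/n$.

The unitary map $(y_1,\dots,y_n)\mapsto(\bar zy_n,y_1,\dots,y_{n-1})$ has the orthogonal eigenvectors $(\xi^j)_j$, where $\xi^n=z$. Because $0\le\theta+\omega/n\le\pi/n$, the largest value of $\operatorname{Re}(w\xi)$ occurs at $\xi=e^{i\omega/n}$. Hence

$$\operatorname{Re}\Big[w\sum_j\bar y_{j-1}y_j\Big]\le\operatorname{Re}(we^{i\omega/n})\sum_j|y_j|^2. \tag{11}$$

Next, $\zeta=i\tan(\delta/2)$ and $0<b_j\le1$. Thus $b_j/(b_j+\zeta)=e^{-i\chi}\cos\chi$ for some $\chi\in[\delta/2,\pi/2)$. The function $\cos\chi\cos(\chi-\theta)$ decreases on this interval. Therefore

$$\operatorname{Re}\frac{wb_j}{b_j+\zeta}\le\operatorname{Re}\frac{w}{1+\zeta}=\operatorname{Re}\frac{w(1-z)}2=\frac n2(1-\cos\omega). \tag{12}$$

Finally, consider

$$G(\omega)=\operatorname{Re}\big[w(1-e^{i\omega/n})\big]=(n-1)\Big(1-\cos\frac\omega n\Big)+\cos\Big(\omega-\frac\omega n\Big)-\cos\omega.$$

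Differentiation gives

$$\frac{G'(\omega)}{\sin\omega}=1-\frac{n-1}{n}\cdot\frac{\sin\big((1-2/n)\omega/2\big)}{\sin(\omega/2)}.$$

The quotient of sines increases on $(0,\pi)$, because $x\cot x$ decreases on $(0,\pi/2)$. So $G$ is a concave function of $1-\cos\omega$. Since $G(0)=0$ and $G(\pi)=n(1-\cos(\pi/n))$,

$$G(\omega)\ge\frac n2\Big(1-\cos\frac\pi n\Big)(1-\cos\omega). \tag{13}$$

By (11)–(13), the expression (10) is at least

$$\frac n2\Big(\varrho-\cos\frac\pi n\Big)(1-\cos\omega)\sum_{j=1}^n|y_j|^2.$$

This is positive for $p\ne0$, and Lemma 3.1 applies. □

For $n\le5$ the coefficient (9) can be positive, so we need other multipliers.

**Lemma 3.3** *A number $\lambda>1$ is $5$-safe if $\lambda<\lambda_5$, $4$-safe if $\lambda<\lambda_4=8/5$, $3$-safe if $\lambda<12/7$, and $2$-safe if $\lambda<20/11$.*

*Proof* *Step 1: the multipliers.* For real $a,e$,

$$|1-z|^4(a+e\zeta-\zeta^2)=(2-z-\bar z)\big[2(1+a)+(1-a+e)z+(1-a-e)\bar z\big].$$

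The coefficients of $z^{\pm2}$ are $-(1-a\pm e)$, and those of $z^{\pm1}$ are $-2(2a\mp e)$. So this function is a multiplier if

$$|e|\le\min\{2a,\,1-a\}. \tag{14}$$

Take $M_j=|1-z|^4N_j$, where

$$N_1=(\gamma+\zeta)(b-\zeta),\qquad N_j=a_j+e_j\zeta-\zeta^2\quad(2\le j\le n).$$

The parameters are as follows, with $\kappa=\cos(\pi/5)$.

| $n$ | $\gamma_0$ | $b$ | $a_2,\dots,a_n$ | $e_2/a_2,\dots,e_n/a_n$ |
|---|---|---|---|---|
| 2 | $1/10$ | $1/8$ | $1/5$ | $2$ |
| 3 | $1/6$ | $1/4$ | $1/6,\ 1/2$ | $2,\ 1$ |
| 4 | $1/4$ | $1/3$ | $1/6,\ 1/3,\ 2/3$ | $2,\ 3/2,\ 1/2$ |
| 5 | $\kappa^5$ | $1/3$ | $a_j=\kappa^{7-2j}/3$ | $3/2,\ 1,\ 1,\ 1/2$ |

All the pairs $(a_j,e_j)$ satisfy (14). For $N_1$, condition (14) reduces to $|1/\gamma-1/b|\le2$. It therefore holds on the intervals

$$\gamma\in(\tfrac1{10},\tfrac16]\ \ (n=2),\qquad\gamma\in(\tfrac16,\tfrac12]\ \ (n=3),\qquad\gamma\in(\gamma_0,1)\ \ (n=4,5).$$

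It suffices to treat these intervals, since $(n+1)$-safe numbers are $n$-safe.

*Step 2: reduction to a determinant.* Put $X=-\zeta^2\ge0$ and $a_1=\gamma_0b$. Let $\mathsf H$ be the Hermitian matrix of the form

$$2\operatorname{Re}\Big[\sum_{j=1}^n(a_j+X)|p_j|^2-\sum_{j=2}^nN_j\bar p_{j-1}p_j+(1-\zeta)(b-\zeta)\bar p_np_1\Big]$$

in $(p_1,\dots,p_n)$. It does not depend on $\gamma$. By (8),

$$|1-z|^{-4}E_z(p)=\tfrac12p^*\mathsf Hp+(\gamma-\gamma_0)b|p_1|^2. \tag{15}$$

Suppose that $\det\mathsf H>0$ for all $X>0$. As $X\to\infty$, $\mathsf H/X$ tends to the matrix of the form

$$|p_1-p_n|^2+\sum_{j\ge2}|p_j-p_{j-1}|^2,$$

which has $n-1$ positive eigenvalues. The sign of the determinant then makes $\mathsf H$ positive definite for large $X$. By continuity, it is positive definite for all $X>0$ and semidefinite at $X=0$. In view of (15), the hypotheses of Lemma 3.1 follow.

*Step 3: the determinant.* Define the tridiagonal minors by $\Delta_{l,l-1}=1$, $\Delta_{l,l}=2(a_l+X)$ and

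$$\Delta_{l,j}=2(a_j+X)\Delta_{l,j-1}-\big[(a_j+X)^2+e_j^2X\big]\Delta_{l,j-2}\quad(j>l).$$

Then

$$\det\mathsf H=\Delta_{1,n}-(1+X)(b^2+X)\Delta_{2,n-1}+2\operatorname{Re}\big[(1-\zeta)(b-\zeta)N_2\cdots N_n\big]. \tag{16}$$

For $n=2,3,4$ this equals, respectively,

$$\frac{7+39X}{1600},\qquad\frac{X(1+23X)}{72},\qquad X^2\Big(\frac{10}{81}+\frac7{12}X\Big).$$

For $n=5$ we first show that the polynomial (16) is divisible by $X^2$. At $X=0$, the two vectors $(\kappa^je^{\pm i\pi j/5})_{j=1}^5$ lie in the kernel of $\mathsf H$.

Up to conjugation by a diagonal unitary matrix, $\mathsf H$ is determined by the moduli of its entries and by the argument of the product in the last term of (16). Near $X=0$ the moduli change by $O(X)$. The argument changes by $O(X^{3/2})$, because

$$\sum_{j=2}^5\frac{e_j}{a_j}=4=1+\frac1b.$$

So two eigenvalues are $O(X)$, and $\det\mathsf H=O(X^2)$.

Now multiply (16) by $3^5$ and put $Y=3X$. The remaining coefficients of its three terms are listed below. The last column is exact, and the other entries are rounded to five decimals.

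| Term | $Y^2$ | $Y^3$ | $Y^4$ | $Y^5$ |
|---|---|---|---|---|
| first | $-7.91433$ | $5.05423$ | $14.88246$ | $6$ |
| second | $-23.76918$ | $-33.36945$ | $-20.76367$ | $-4$ |
| third | $32.06651$ | $29.43791$ | $6.70035$ | $-2$ |

Hence $3^5\det\mathsf H\ge0.38Y^2+1.12Y^3+0.81Y^4>0$ for $Y>0$. □

**Theorem 3.4** *Let $\lambda>0$.*

(i) *For $n\ge4$, $\lambda$ is $n$-safe if and only if $\lambda<\lambda_n=2/(1+\cos^n(\pi/n))$.*

(ii) *$\lambda$ is $3$-safe if $\lambda<12/7$, and it is not $3$-safe if $\lambda\ge\lambda_3=16/9$.*

(iii) *$\lambda$ is $2$-safe if $\lambda<20/11$.*

*Proof* The positive assertions follow from Lemmas 2.2, 3.2 and 3.3. If $\lambda\ge2$, the iteration fails when all $P_j=0$.

Let $n\ge3$ and $\lambda_n\le\lambda<2$, so that $0<\gamma\le\cos^n(\pi/n)$. By continuity there is $\theta\in[\pi/n,\pi/2)$ with

$$\cos\theta\,\cos^{n-1}\frac{\pi-\theta}{n-1}=\gamma.$$

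Let $P_j$ be the projection onto the line $L_j\subset\mathbb R^2$ through $0$ at angle $\theta+(j-1)(\pi-\theta)/(n-1)$. Then $L_n$ is the horizontal axis, and $P_n\cdots P_1x=-\gamma x$ on $L_n$. Since $1-\lambda-\lambda\gamma=-1$, the iteration started at $(1,0)$ gives $x^k=(-1)^k(1,0)$. □

**Remark 3.1** The mappings $P_j$ need not have a common fixed point. In particular, the theorem covers relaxed cyclic projections onto sets with empty intersection, provided that the composition has a fixed point.

### 3.2 Step-sizes for the split problem

We return to (1) and (2) under the following assumption, where $m\ge2$.

**Condition P**

(P1) $C=H_1$, $f=0$, $T=\mathrm{Id}$, and the parameters $r,\mu,\eta>0$ are constant.

(P2) $g(u,v)=\phi(v)-\phi(u)$, with $\phi:D\to\mathbb R$ convex and lower semicontinuous.

(P3) $V:D\to D$ is the restriction of a composition of $m-1$ proximal mappings of $H_2$.

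(P4) $S\ne\emptyset$.

Conditions A and B of [4] then hold. The resolvent $T_r^g$ is the proximal mapping of $r\phi$, extended by $+\infty$ outside $D$. Thus $U=VT_r^g$ is a composition of $m$ proximal mappings.

If $x^*\in S$ and $Uy=y$, then

$$\|y-Ax^*\|^2\le\|T_r^gy-Ax^*\|^2\le\|y-Ax^*\|^2-\|y-T_r^gy\|^2.$$

So $y$ is fixed by both $T_r^g$ and $V$. Together with Lemma 2.2, this gives

$$S=\{x:UAx=Ax\}=\{x:A^*(UAx-Ax)=0\}. \tag{17}$$

**Remark 3.2** Take $D=H_2$ and $\phi=L\operatorname{dist}(\cdot,K)$, with $K$ nonempty, closed and convex. Then $T_r^gy=P_Ky$ whenever $\operatorname{dist}(y,K)\le rL$. In examples with bounded orbits we may therefore let $T_r^g$ be any projection.

We say that an iteration *always converges* if it converges weakly to a point of $S$ for all data satisfying Condition P and all starting points.

**Theorem 3.5** *For $m\ge3$, iteration (1) with $\mu=\lambda/\|A\|^2$ always converges if and only if*

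$$\lambda<\frac{2}{1+\cos^{m+1}\big(\pi/(m+1)\big)}.$$

*For $m=2$ it always converges if $\lambda<12/7$, and it can fail if $\lambda\ge16/9$.*

*Proof* Define $J:H_1\to H_2\times H_1$ by

$$Jx=\big(Ax,\ (\|A\|^2\mathrm{Id}-A^*A)^{1/2}x\big).$$

Then $J^*J=\|A\|^2\mathrm{Id}$, and $Q=JJ^*/\|A\|^2$ is the projection onto the range of $J$.

The mapping $\tilde U(y,y')=(Uy,y')$ is a composition of $m$ proximal mappings, and

$$Q\tilde UJx-Jx=\|A\|^{-2}JA^*(UAx-Ax).$$

So $\{Jx^k\}$ is the iteration (3) for $Q\tilde U$, which has $n=m+1$ factors. By (17), $\operatorname{Fix}(Q\tilde U)=J(S)$. The positive assertions follow from Theorem 3.4.

For $\lambda_{m+1}\le\lambda<2$, use the lines from the proof of Theorem 3.4 with $n=m+1$. Take $H_1=\mathbb R$, $Ax=(x,0)$, $T_r^g=P_{L_1}$ as in Remark 3.2, and $V=P_{L_m}\cdots P_{L_2}$. Then $0\in S$ and $AA^*=P_{L_{m+1}}$, so $x^0=1$ gives $x^k=(-1)^k$. For $\lambda\ge2$, take $A=\mathrm{Id}$ and $D=\{0\}$. □

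For a general $A$ the self-adaptive rule does not share this improvement. The sufficiency in part (i) below is the standard argument.

**Theorem 3.6** *Let $m\ge2$.*

(i) *Iteration (2) always converges if $\eta<2+2/m$. For every $\eta>2+2/m$ it can fail, with $H_1=\mathbb R$.*

(ii) *Restrict $A$ to operators for which $AA^*$ is a multiple of the identity. Then (2) always converges if $\eta/2$ is $m$-safe. For $m\ge4$ it always converges if and only if $\eta<2\lambda_m$.*

*Proof* (i) Let $\eta<2+2/m$ and $x^*\in S$. If $d^k\ne0$, then $A^*d^k\ne0$ by (17), and the coefficient of $A^*d^k$ in (2) is at least $\eta/(2\|A\|^2)$. By Lemma 2.2,

$$\|x^{k+1}-x^*\|^2\le\|x^k-x^*\|^2-\frac{\eta}{2\|A\|^2}\Big(1+\frac1m-\frac\eta2\Big)\|d^k\|^2.$$

Thus $d^k\to0$, and Lemma 2.3 and (17) give convergence.

For $2+2/m<\eta<4$, take $Ax=(x,0)$. Let $U$ project successively onto the lines at angles $\theta,2\theta,\dots,m\theta$, where $0<\theta\le\pi/2$. Then (2) reads

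$$x^{k+1}=\Big(1-\frac\eta2h(\theta)\Big)x^k,\qquad h(\theta)=\frac{|1-e^{im\theta}\cos^m\theta|^2}{1-\cos^m\theta\cos m\theta}.$$

We have $h(\pi/2)=1$ and $h(\theta)\to2m/(m+1)$ as $\theta\to0$. So $\eta h(\theta)=4$ for some $\theta$, and then $x^{k+1}=-x^k$. For $\eta\ge4$, take $A=\mathrm{Id}$ and $D=\{0\}$.

(ii) If $AA^*=\sigma\mathrm{Id}$, then

$$Ax^{k+1}=Ax^k+\frac\eta2d^k,\qquad x^k=x^0+\sigma^{-1}A^*(Ax^k-Ax^0).$$

Thus $\{Ax^k\}$ is the iteration (3) with $\lambda=\eta/2$, and its weak convergence to a fixed point gives that of $\{x^k\}$ to a point of $S$. Apply Theorem 3.4, using its examples with $A=\mathrm{Id}$ for necessity. □

**Remark 3.3** Since $2+2/m\le3$, the range $\eta<4$ in [4, Theorem 3.9] is too large even in finite dimensions with $V$ a projection.

## 4 Application and numerical result

Let $\psi:H\to\mathbb R$ be convex with an $L$-Lipschitz gradient, and let $\phi$ be proper, convex and lower semicontinuous. The relaxed proximal gradient method is

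$$x^{k+1}=x^k+\lambda\big(\operatorname{prox}_{\alpha\phi}(x^k-\alpha\nabla\psi(x^k))-x^k\big). \tag{18}$$

The usual condition is $\lambda<2-\alpha L/2$; see [6, 9]. For the customary step $\alpha=1/L$ this is $\lambda<3/2$.

**Corollary 4.1** *If $\psi+\phi$ has a minimizer, $0<\alpha\le1/L$ and $0<\lambda<20/11$, then (18) converges weakly to a minimizer.*

*Proof* The mapping $\mathrm{Id}-\alpha\nabla\psi$ is nonexpansive and is the gradient of the convex function $\frac12\|\cdot\|^2-\alpha\psi$. It is proximal by Lemma 2.1. Apply Theorem 3.4(iii). □

Two subspaces allow every $\lambda\in(0,2)$, and $\lambda_2=2$. The next example shows that two convex sets do not.

**Example 4.1** Let $\Gamma(x_1,\dots,x_6)=(x_6,x_1,\dots,x_5)$ on $\mathbb R^6$, and put

$$\begin{aligned}x&=(702,\ 0,\ 234,\ 0,\ 234,\ 0),\\p&=(415,\ 313,\ 130,\ 121,\ 130,\ 61),\\q&=(342,\ 360,\ 114,\ 120,\ 114,\ 120).\end{aligned}$$

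Let $K_1$ and $K_2$ be the convex hulls of the six points $\Gamma^jp$ and of the six points $\Gamma^jq$, respectively. These simplices have the same centroid $(195,\dots,195)$. Direct computation gives the following values.

| $j$ | 0 | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
| $\langle x-p,\Gamma^jp\rangle$ | 29814 | −90912 | 29643 | −25212 | 29643 | 27024 |
| $\langle p-q,\Gamma^jq\rangle$ | 4734 | −6246 | 3258 | 4698 | −11142 | 4698 |

Each row is largest at $j=0$, so $P_{K_1}x=p$ and $P_{K_2}p=q$. Moreover,

$$x+\tfrac{39}{20}(q-x)=\Gamma x.$$

Both projections commute with $\Gamma$. Hence (3), with $\lambda=1.95$ and $x^0=x$, produces the cycle $x^k=\Gamma^kx$ of period six.

Thus $1.95$ is not $2$-safe. With $\psi=\frac12\operatorname{dist}^2(\cdot,K_1)$ and $\phi$ the indicator function of $K_2$, the method (18) cycles at $\alpha=1/L=1$ and $\lambda=1.95$. Likewise (2) cycles at $\eta=3.9$, with $A=\mathrm{Id}$ and $V$ a projection.

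For comparison, let $\Lambda_n$ be the largest number such that every $\lambda\in(0,\Lambda_n)$ is $n$-safe. Rounded values are as follows.

| $n$ | 2 | 3 | 4 | 5 | 6 | 10 |
|---|---|---|---|---|---|---|
| $1+1/n$ | 1.5 | 1.333 | 1.25 | 1.2 | 1.167 | 1.1 |
| $\Lambda_n$ | between 1.818 and 1.95 | between 1.714 and 1.778 | 1.6 | 1.485 | 1.407 | 1.246 |

## 5 Conclusion

For $n\ge4$ proximal mappings and constant relaxation, the exact range of weak convergence is $0<\lambda<2/(1+\cos^n(\pi/n))$, and lines in the plane are the worst case. For two mappings, nonlinear cycles appear before the linear bound is reached. Under Condition P, the optimal bounds for the two algorithms of [4] are $\mu\|A\|^2<\lambda_{m+1}$ for $m\ge3$ and, apart from the endpoint, $\eta<2+2/m$ for $m\ge2$.

We have not determined $\Lambda_2$ or $\Lambda_3$. The enlarged ranges are proved only for constant parameters and, in the split problem, only for $C=H_1$, $f=0$ and $T=\mathrm{Id}$. The counterexamples apply to the full algorithms of [4].
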